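# A Complete Classification of Regularizers with Closed-Form Thresholding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex low-rank tensor completion repeatedly applies a scalar thresholding function to singular values, with a step size that changes between iterations. Exact formulas for this function have been found for a few regularizers, one at a time. We determine all regularizers that have such formulas. Without assuming smoothness or convexity, we prove that the thresholding function can be written with radicals, exponentials, logarithms and the Lambert function for every step size if and only if the relevant part of the subdifferential graph is covered by two kinds of curves: algebraic curves of degree at most four, and projective images of the graph of the exponential. Closed forms along one sequence of step sizes tending to zero already force this structure. Consequently, a bias that tends to zero either vanishes eventually or follows one of exactly seven decay laws. We also decide which of the regularizers of Wang, So and Zoubir have explicit expressions, and at which step sizes their thresholding functions do.

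## I. Introduction

Low-rank tensor completion (LRTC) estimates a multidimensional array from a subset of its entries. In the tensor singular value decomposition (t-SVD) model [2], the standard convex approach minimizes the tensor nuclear norm [3]. This shrinks all retained singular values by the same amount, so nonconvex regularizers are used to reduce the bias. The resulting algorithms apply the thresholding function of the regularizer to the singular values [1], [4].

A regularizer is often chosen because this function is explicit. Formulas are known for the smoothly clipped absolute deviation (SCAD) [5], the minimax concave penalty (MCP) [6], the $\ell_{1/2}$ and $\ell_{2/3}$ penalties [7], [8], the transformed $\ell_1$ penalty [9] and the log-sum penalty [10]. The Laplace penalty is handled with the Lambert function $W$ [11]. For other penalties, such as the remaining $\ell_p$ quasi-norms, the absence of a closed form is commonly asserted [1], [12], and iterations or series [13] are used.

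Another approach prescribes the thresholding function and derives a regularizer from it [14]. Wang, So and Zoubir [1] do this by half-quadratic duality, obtaining the hybrid ordinary-$\ell_p$ (HOP), ordinary-Welsch (HOW) and ordinary-Cauchy (HOC) families. The construction generally gives no expression for the regularizer, and it gives the thresholding function at only one step size. Their alternating direction method of multipliers (ADMM) uses a new step size in each iteration, and accordingly a new regularizer.

Both approaches lead to the same question: which fixed regularizers have closed-form thresholding functions as the step size varies? We answer it as follows.

1. We give a necessary and sufficient geometric condition, valid for every proper lower semicontinuous scalar regularizer that is bounded below (Theorems 1 and 2).
2. We find all decay laws for the bias that are compatible with closed forms (Theorem 3).
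3. We prove the assertion about $\ell_p$, including irrational $p$ and formulas involving $W$. We show that HOW, and HOP with $p\ne 1/2,2/3$, have closed-form thresholding at exactly one step size and have no closed form themselves. HOC has closed forms at all step sizes (Theorem 4).

Section II gives definitions and background. Section III states the classification, Section IV applies it to LRTC, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notations

We write $f\asymp g$ if $|f/g|$ is eventually bounded above and below by positive constants. The field of germs of meromorphic functions at a point $t_0$ is $\mathcal M$. Transcendence degree over $\mathbb C$ is denoted by $\operatorname{td}$.

A subfield $K\supseteq\mathbb C$ of $\mathcal M$ is *full* if $\operatorname{td}K<\infty$ and $K$ contains every element of $\mathcal M$ that is algebraic over it. The smallest full field containing a set $S$ is $\langle S\rangle$. For a full field $K$, define the $\mathbb Q$-vector space
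$$V(K)=\{u \text{ holomorphic at } t_0:\ u(t_0)=0,\ u\in K,\ e^u\in K\}.$$

We write $\Omega_{H/k}$ for the space of Kähler differentials. Elements of $H$ are algebraically independent over $k$ exactly when their differentials are linearly independent in $\Omega_{H/k}$. These differentials are purely algebraic, so $d(e^u)/e^u$ and $du$ are in general different.

### B. Preliminary Definitions

A *regularizer* is a proper lower semicontinuous function $\varphi:\mathbb R\to(-\infty,\infty]$ that is bounded below.

**Definition 1 (Thresholding function).** For a step size $\tau>0$, put
$$P_\tau(x)=\arg\min_y\ \tfrac12(x-y)^2+\tau\varphi(y),\qquad \Gamma_\tau=\{(y,z):y\in P_\tau(y+\tau z)\}.$$

The set $P_\tau(x)$ is nonempty, and adding two optimality inequalities shows that $P_\tau$ is nondecreasing. A point $(y,z)$ belongs to $\Gamma_\tau$ exactly when
$$\varphi(s)\ge\varphi(y)+z(s-y)-\frac{(s-y)^2}{2\tau}\quad\text{for all }s.$$
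Therefore
$$(y,z)\in\Gamma_\tau,\quad 0<\tau'<\tau\quad\Longrightarrow\quad P_{\tau'}(y+\tau'z)=\{y\}.\tag{1}$$
Where $\varphi$ is differentiable, points of $\Gamma_\tau$ satisfy $z=\varphi'(y)$. If $\varphi(y)+y^2/(2\tau)$ is convex, then $\Gamma_\tau$ is the whole graph of the subdifferential.

**Definition 2 (Closed form).** Let $x\in\mathcal M$ be nonconstant. A *tower over $x$* is a chain $\mathbb C(x)=K_0\subseteq\dots\subseteq K_n\subseteq\mathcal M$ with $K_i=K_{i-1}(\theta)$, where at each step one of the following holds:

- a positive integer power of $\theta$ lies in $K_{i-1}$;
- $\theta=e^u$ for a holomorphic $u\in K_{i-1}$;
- $\theta$ is holomorphic and $e^\theta\in K_{i-1}$;
- $\theta$ is holomorphic and $\theta e^\theta\in K_{i-1}$.

Elements of $K_n$ have *closed form over $x$*. The closed form is *$W$-free* if the last operation is not used. A possibly set-valued function on $\mathbb R$ *has a closed form* if, near all but finitely many points, it is single-valued and analytic and its germ has closed form over the variable.

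This definition allows complex constants, trigonometric functions and their inverses, and finitely many cases with arbitrary breakpoints. Formulas for different step sizes may be unrelated. Solving a general polynomial equation is not an allowed operation.

**Definition 3 (Admissible curve).** A plane curve is *admissible* if it is the zero set of a nonzero polynomial of degree at most four, or an *exponential curve*
$$\{(y,z):\ \ell_0\neq0,\ \ell_2/\ell_0=\exp(\ell_1/\ell_0)\},$$
where $\ell_0,\ell_1,\ell_2$ are linearly independent affine functions of $(y,z)$. The curve is *real* if the coefficients are real.

Putting $u=\ell_1/\ell_0$ parametrizes an exponential curve as
$$y=a_1(u)/a_0(u),\qquad z=a_2(u)/a_0(u),\tag{2}$$
where $a_0,a_1,a_2$ is a basis of $\operatorname{span}\{1,u,e^u\}$.

### C. Related Works

*1) Proximity operators.* The works [5]–[11] treat individual penalties. Gribonval and Nikolova [15] characterize the maps that are proximity operators, without regard to formulas. Adly, Bourdin and Caubet [16] exclude a class of universal formulas for the proximity operator of a sum. We know of no earlier classification of regularizers by the existence of closed forms.

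*2) Solvability in finite terms.* The closest classical result is Ritt's description of elementary functions with elementary inverses [17]. Rosenlicht [18] gave a method for individual transcendental equations, which was applied to $W$ in [19]. These results concern one equation at a time. Our problem concerns the family $x=y+\tau\varphi'(y)$, allows $W$ as an operation, and assumes no formula for $\varphi$.

We use the following three theorems.

**Lemma 1 (Ax [20]).** Every full field $K\ne\mathbb C$ satisfies $\operatorname{td}K\ge\dim_{\mathbb Q}V(K)+1$.

**Lemma 2 (Rosenlicht [21, Prop. 4]).** Let $k\subseteq H$ be full fields, let $c_1,\dots,c_n\in k$ be linearly independent over $\mathbb Q$, and let $f_1,\dots,f_n\in H$ be nonzero. If $\sum c_i\,df_i/f_i=0$ in $\Omega_{H/k}$, then every $f_i$ lies in $k$.

**Lemma 3 (Pirola and Schlesinger [22, Thm. 1.1]).** Let $C$ be an irreducible complex projective plane curve of degree $d\ge2$, with arbitrary singularities. For all but finitely many points outside $C$, projection of $C$ from that point has monodromy group $S_d$.

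The use of submodularity of $\operatorname{td}-\dim V$ in Appendix A comes from the work of Zilber [23] and Kirby [24] on exponential fields. The fixed-point argument for solvable monodromy groups in Appendix B goes back to Zariski [25].

## III. Classification of Closed-Form Thresholding Functions

### A. Main Result

**Theorem 1.** For every regularizer $\varphi$, the following are equivalent.

(i) $P_{\tau_n}$ has a closed form for every term of some positive sequence $\tau_n\to0$.

(ii) $P_\tau$ has a closed form for every $\tau>0$.

(iii) For every $\tau>0$, the set $\Gamma_\tau$ is contained in a finite union of real admissible curves.

The same equivalence holds for $W$-free closed forms, with exponential curves omitted from (iii).

*Proof:* See Appendix C.

The formulas come from intersecting a curve with the line $y+\tau z=x$. For degree at most four, the formulas of Cardano and Ferrari apply. For the curve (2), the equation is $c_0+c_1u+c_2e^u=0$ with coefficients affine in $(x,\tau)$. When $c_1c_2\ne0$, its solutions are
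$$u=-\frac{c_0}{c_1}-W\!\left(\frac{c_2}{c_1}e^{-c_0/c_1}\right).\tag{3}$$

The main content of Theorem 1 is that no other formula, however deeply nested, yields a further regularizer. This follows from a local statement.

**Theorem 2.** Let $y,z$ be holomorphic germs at $t_0$, not both constant, and put $x_\tau=y+\tau z$. Let $T$ be the set of $\tau\in\mathbb C$ for which $x_\tau$ is nonconstant and both $y$ and $z$ have closed form over $x_\tau$. If $T$ is infinite, then $(y,z)$ lies on an admissible curve. If infinitely many of these $\tau$ admit $W$-free closed forms, the curve is algebraic.

If moreover $y,z$ are real analytic on an open interval containing $t_0$, the curve can be chosen real and contains the whole arc.

*Proof:* See Appendices A and B.

Table I places the known formulas in the classification. By contrast, the penalty $y^2/(1+y^2)$ gives the irreducible quintic $z(1+y^2)^2=2y$ and fails the condition.

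**Table I.** Curves $z=\varphi'(y)$ for $y>0$, up to scaling.

| Regularizer | Curve | Type |
|---|---|---|
| $\ell_0$, $\ell_1$, SCAD, MCP | line segments | degree 1 |
| log-sum | $z(1+y)=1$ | degree 2 |
| $\ell_{1/2}$ | $z^2y=1$ | degree 3 |
| transformed $\ell_1$ | $z(1+y)^2=1$ | degree 3 |
| $\ell_{2/3}$ | $z^3y=1$ | degree 4 |
| Laplace | $z=e^{-y}$ | exponential |

### B. Possible Decay Laws for the Bias

As in [1], the bias is the gap $\Delta(x)=x-P_\tau(x)$. At a single step size, its decay can be prescribed with great freedom. Requiring closed forms at all step sizes leaves only a short list.

**Theorem 3.** Suppose that $\varphi$ satisfies the conditions of Theorem 1. Fix $\tau>0$ and suppose that $\Delta(x)\to0$ as $x\to+\infty$. Then either $\Delta(x)=0$ for all large $x$, or $\Delta(x)$ has the order of one of
$$\frac1{\ln x},\quad x^{-1/3},\quad x^{-1/2},\quad x^{-1},\quad x^{-2},\quad x^{-3},\quad e^{-cx}\ \ (c>0).$$
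Each law is attained by an even regularizer that is increasing and concave on $[0,\infty)$. With $W$-free closed forms, only the five powers occur.

*Proof:* See Appendix D.

## IV. Application to Low-Rank Tensor Completion

### A. Tensor Singular Value Thresholding with a Fixed Regularizer

Let $\varphi$ be even and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. For a tensor $\mathcal Y$ with Fourier slices $\bar{\mathcal Y}^{(1)},\dots,\bar{\mathcal Y}^{(n_3)}$, the rank surrogate is
$$\|\mathcal Y\|_\varphi=\frac1{n_3}\sum_{k,i}\varphi\big(\sigma_i(\bar{\mathcal Y}^{(k)})\big).$$
A minimizer of $\tau\|\mathcal Y\|_\varphi+\frac12\|\mathcal X-\mathcal Y\|_F^2$ is obtained by applying $P_\tau$ to the singular values of the Fourier slices of $\mathcal X$ [1, Thm. 1], [4].

ADMM with penalty $\rho_n=\mu^n\rho_0$, $\mu>1$, uses the step sizes $\tau_n=1/\rho_n\to0$. Theorem 1 therefore gives a dichotomy for each fixed regularizer. Either its thresholding function has a closed form at every iteration, or it has one at only finitely many. Condition (iii) decides which case holds.

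### B. The $\ell_p$, Welsch and Cauchy Families

Fix $\lambda>0$. The regularizers of [1] are defined by
$$\lambda\varphi(y)=\max_t\ \psi(t)-\tfrac12(t-y)^2,$$
where $\psi$ is even, continuously differentiable, and equal to $t^2/2$ on $[-\lambda,\lambda]$. For $t>\lambda$, the derivative $r=\psi'$ is
$$r_{\rm HOP}=\lambda^{2-p}t^{p-1},\qquad r_{\rm HOW}=te^{(\lambda^2-t^2)/\sigma^2},\qquad r_{\rm HOC}=\frac{(\gamma^2+\lambda^2)t}{\gamma^2+t^2}.$$
We take $0<p<1$, $0<\sigma\le\sqrt2\lambda$ and $0<\gamma\le\lambda$, so that $r$ decreases from $\lambda$ to zero. The graph of $\varphi'$ over $y>0$ is then given by
$$y=t-r(t),\qquad z=\frac{r(t)}\lambda,\qquad x_\tau=t+\Big(\frac\tau\lambda-1\Big)r(t),\qquad t>\lambda.\tag{4}$$
The formulas in [1] are the case $\tau=\lambda$, where $x_\tau=t$.

**Theorem 4.**

(a) For $0<p<1$ and any fixed $\tau>0$, the thresholding function of $|y|^p$ has a closed form if and only if $p\in\{1/2,2/3\}$.

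(b) For HOW, and for HOP with $p\notin\{1/2,2/3\}$, the function $P_\tau$ has a closed form if and only if $\tau=\lambda$. The regularizer $\varphi$ itself has no closed form.

(c) For HOC, and for HOP with $p\in\{1/2,2/3\}$, the regularizer and every $P_\tau$ have $W$-free closed forms.

*Proof:* See Appendix E.

Part (b) covers both values $p=0.3$ and $p=0.6$ tested in [1]. For these regularizers and HOW, tying $\lambda$ to the ADMM penalty is the only way to retain closed forms.

For HOC, the two parameters can be separated. If $0<\tau\le\lambda$, then $x_\tau$ increases from $\tau$ to infinity in (4), so the scalar objective is strictly convex. Hence $P_\tau(x)=0$ for $|x|\le\tau$, and otherwise
$$P_\tau(x)=\operatorname{sign}(x)\,\frac{t(t^2-\lambda^2)}{t^2+\gamma^2},$$
where $t$ is the unique root in $(\lambda,\infty)$ of the cubic
$$(t-|x|)(t^2+\gamma^2)+(\tau/\lambda-1)(\gamma^2+\lambda^2)t=0.$$

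## V. Conclusion

Closed-form thresholding at varying step sizes comes from exactly two sources: curves of degree at most four and projective exponential curves. This explains the known formulas, describes all remaining ones, and limits the decay of their bias to seven laws. The results concern exact expressions and do not preclude fast numerical evaluation of other thresholding functions. Nonseparable regularizers and larger classes of special functions are not covered.

## Appendix A: The Structure of Towers

Call a full field $K$ *tight* if $\operatorname{td}K=\dim V(K)+1$. Call $u$ *linear over $K$* if $1,u,e^u$ are linearly dependent over $K$. Equivalently, $u$ has one of the types

- **(E)** $u\in K$;
- **(L)** $e^u\in K$;
- **(W)** $u=\alpha+\beta e^u$ with $\alpha,\beta\in K$ and $\beta\ne0$.

A *linear step* is a proper extension of full fields $K\subset K'=\langle K,u,e^u\rangle$, where $u\in V(K')$ is linear over $K$. It raises the transcendence degree by one, and $u$ then has exactly one type.

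**Lemma 4.** Let $K_0\subseteq\dots\subseteq K_n$ be a tower over $x$.

(a) Every $\langle K_i\rangle$ is tight. Each proper inclusion $\langle K_{i-1}\rangle\subset\langle K_i\rangle$ is a linear step, of type (E) or (L) if the tower is $W$-free.

(b) If $f\in K_n$ is algebraic over $\mathbb C(x)$, its minimal polynomial has solvable Galois group.

*Proof:* We prove (a) by induction, together with the assertion that $V(\langle K_i\rangle)$ has a basis whose elements and their exponentials lie in $K_i$. Lemma 1 gives $V(\langle x\rangle)=0$. A radical step does not change the full field.

Any other nontrivial step has the form $K_i=K_{i-1}(u,e^u)$, with $u(t_0)=0$ and $u$ linear over $K_{i-1}$. For a Lambert step, take $u=\theta(t_0)-\theta$. If the step is transcendental, then $u\notin V(\langle K_{i-1}\rangle)$. By Lemma 1, both $\operatorname{td}$ and $\dim V$ increase by exactly one, and we add $u$ to the basis. If the step is algebraic, then $u\in V(\langle K_{i-1}\rangle)$. By induction, $u$ and a positive power of $e^u$ lie in $K_{i-1}$, so the step is radical. This proves (a).

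For (b), let $N$ be the splitting field and put $G_i=\operatorname{Gal}(NK_i/K_i)\subseteq G_0$. We have just shown that every step is purely transcendental or radical. In the first case $G_i=G_{i-1}$. In the second, $G_i$ is normal in $G_{i-1}$ with cyclic quotient. Thus $G_n$ contains the $n$th derived subgroup of $G_0$. This subgroup is normal in $G_0$ and fixes $f$. It therefore fixes all conjugates of $f$ and is trivial. ∎

**Lemma 5.** Let $K,H$ be tight fields with $K\cap H\ne\mathbb C$.

(a) The field $K\cap H$ is tight, $V(\langle K,H\rangle)=V(K)+V(H)$, and $K,H$ are linearly disjoint over $K\cap H$.

(b) If $K\subset K'$ is a linear step between tight fields, then $K\cap H\subseteq K'\cap H$ is an equality or a linear step of the same type.

*Proof:* We have
$$\operatorname{td}\langle K,H\rangle+\operatorname{td}(K\cap H)\le\operatorname{td}K+\operatorname{td}H,$$
$$\dim V(\langle K,H\rangle)+\dim V(K\cap H)\ge\dim V(K)+\dim V(H).$$
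Subtracting shows that the values of $\operatorname{td}-\dim V$ on $\langle K,H\rangle$ and $K\cap H$ sum to at most two. Each is at least one by Lemma 1, so equality holds throughout. This gives the first two assertions and shows that $K,H$ are algebraically independent over $K\cap H$. Since $K\cap H$ is algebraically closed in $K$ and the characteristic is zero, $K/(K\cap H)$ is regular. Algebraic independence then implies linear disjointness [26, Ch. VIII, §4].

For (b), put $H'=K'\cap H$, which is tight, and suppose that $H'\not\subseteq K$. Then $\langle K,H'\rangle=K'$. Applying (a) to $K,H'$ gives
$$\operatorname{td}H'=\operatorname{td}(K\cap H)+1,\qquad V(K')=V(K)+V(H').$$
Write the element defining the step as $u=u_0+u_1$, with $u_0\in V(K)$ and $u_1\in V(H')$. Then $u_1\notin V(K)$, and $u_1$ is linear over $K$ of the same type as $u$. By linear disjointness it is linear over $K\cap H$, necessarily of that type. It defines the required step. ∎

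**Lemma 6.** In the setting of Theorem 2, suppose that $T\ne\emptyset$. There is a smallest tight field $H$ containing $y$ and $z$. For each $\tau\in T$ there is a chain of linear steps between tight fields
$$\langle x_\tau\rangle=H_0^\tau\subset H_1^\tau\subset\dots\subset H_m^\tau=H,\qquad m=\dim V(H).\tag{5}$$
For $W$-free closed forms, only types (E) and (L) occur.

*Proof:* Concatenating towers gives one tower over $x_\tau$ containing both $y$ and $z$. By Lemma 4, tight fields containing $y,z$ therefore exist. By Lemma 5(a), one of least transcendence degree is contained in all the others. Intersect this field with the fields $\langle K_i\rangle$, apply Lemma 5(b), and delete repetitions. ∎

## Appendix B: Proof of Theorem 2

Suppose first that $y,z$ are algebraically dependent. They generate the function field of an irreducible plane curve of some degree $d$. The maps $x_\tau$ are projections from distinct points on the line at infinity. If $d\ge5$, Lemma 3 shows that the minimal polynomial of $z$ over $\mathbb C(x_\tau)$ has the nonsolvable Galois group $S_d$ for all but finitely many $\tau$. This contradicts Lemma 4(b). Hence $d\le4$.

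In Steps 1–5 below, $y,z$ are algebraically independent. Put $F=\langle y,z\rangle$ and $k_\tau=\langle x_\tau\rangle$. Then $V(k_\tau)=0$, and $k_\tau\cap k_s=\mathbb C$ for $\tau\ne s$. Let $H$ be given by Lemma 6, and fix a basis $u_1,\dots,u_m$ of $V=V(H)$. Note that $m\ge1$. We use two tools.

**Separation of variables.** The derivations $\partial_y,\partial_z$ extend to $F$. The derivation $D_s=\partial_z-s\partial_y$ acts on $k_\tau$ as $(\tau-s)\,d/dx_\tau$. Suppose that $f_i\in k_{\tau_i}$ for distinct $\tau_1,\dots,\tau_n$, $n\geq2$. Applying $\prod_{j\ne i}D_{\tau_j}$ gives
$$\sum_{i=1}^nf_i=0\quad\Longrightarrow\quad f_i\in\mathbb C[x_{\tau_i}],\quad \deg f_i\le n-2.\tag{6}$$

**Variation of parameters.** For $\xi\in\mathbb C^m$, define
$$u(\xi)=\sum\xi_iu_i\in H,\qquad \omega(\xi)=\sum\xi_i\frac{d(e^{u_i})}{e^{u_i}}\in\Omega_{H/\mathbb C}.$$
For rational $\xi$, the form $\omega(\xi)$ is the logarithmic differential of $e^{u(\xi)}$.

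Suppose we are given infinitely many *sample points* $(\tau,\xi_\tau)\in\mathbb C\times\mathbb Q^m$ with distinct $\tau$. Pass to an infinite subset whose Zariski closure $Z$ is minimal. Then every infinite set of the remaining sample points is dense in $Z$, and $Z$ is irreducible. In particular, $Z$ is not a countable union of proper closed subsets.

A *rational family* is a quotient of polynomials in $(\tau,\xi)$ with coefficients in $H$, whose denominator is not identically zero on $Z$. Evaluation at a complex point commutes with $d$. An identity involving rational families and their differentials that holds at infinitely many sample points holds on $Z$ wherever it is defined. To see this, clear denominators and expand the coefficients in a basis over $\mathbb C$. We discard finitely many sample points whenever needed.

### Step 1: Type (L)

*Only finitely many $\tau\in\mathbb C$ admit a nonzero $u\in V$ with $e^u\in k_\tau$.*

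Otherwise, choose such elements $v_1,\dots,v_{m+1}$ for distinct $\tau_i$. They satisfy an integer relation $\sum n_iv_i=0$, say with $n_1\ne0$. Put $w_i=e^{v_i}$. Applying $\partial_y$ logarithmically to $\prod w_i^{n_i}=1$ gives $\sum n_iw_i'/w_i=0$, where the prime denotes $d/dx_{\tau_i}$.

By (6), $w_1'/w_1$ is a polynomial in $x_{\tau_1}$. As a germ, it is the ordinary derivative of $v_1$ with respect to $x_{\tau_1}$. Thus $v_1$ is also a polynomial in $x_{\tau_1}$, and $v_1\in V(k_{\tau_1})=0$. This is a contradiction.

### Step 2: Type (W)

*If infinitely many $\tau$ admit a nonzero $u\in V$ of type (W) over $k_\tau$, then $(y,z)$ lies on an exponential curve.*

Write these elements as $u=u(\xi_\tau)=\alpha+\beta e^u$ and form $Z$. At each sample point, $h=\beta e^u=u-\alpha$ satisfies
$$du\wedge dx_\tau=dh\wedge dx_\tau=h\,\omega(\xi)\wedge dx_\tau.$$
Here $\omega(\xi)\wedge dx_\tau\ne0$, since $e^u\notin k_\tau$. Taking a ratio of coordinates of these two-forms shows that $h$ is the value of a rational family. Hence
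$$\big(dh/h-\omega(\xi)\big)\wedge dx_\tau=0\tag{7}$$
on a dense open subset of $Z$.

Suppose that $\xi$ is not constant on $Z$. We can choose a point of this open subset with $\xi\notin\mathbb Q^m$ and with $\tau$ outside the finite set of Step 1. Write $\xi=\xi^0+\sum_{j=1}^nc_j\xi^j$, where the $\xi^j$ are rational, $\xi^1\ne0$, and $1,c_1,\dots,c_n$ are linearly independent over $\mathbb Q$. Apply Lemma 2 to (7), using the elements $he^{-u(\xi^0)}$ and $e^{-u(\xi^j)}$. It gives $e^{u(\xi^1)}\in k_\tau$, contrary to the choice of $\tau$.

Thus one element $u$ works for infinitely many $\tau$. Put $w=e^u$. By Lemma 1, $\operatorname{td}\langle u,w\rangle=2$. For these $\tau$, the field $\langle x_\tau,u,w\rangle$ also has transcendence degree two, so $x_\tau\in\langle u,w\rangle$. It follows that $F=\langle u,w\rangle$.

Since $D_\tau$ kills $\alpha$ and $\beta$, we have $D_\tau u=\beta D_\tau w$ and $D_\tau^2u=\beta D_\tau^2w$. The vector $\mathbf f=(1,u,w)$ therefore satisfies
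$$\det(\mathbf f,D\mathbf f,D^2\mathbf f)=0\tag{8}$$
for infinitely many directions $D=d_1\partial_y+d_2\partial_z$. The left side is a cubic form in $(d_1,d_2)$, so (8) holds for all directions.

It remains to use the classical fact that a local map taking lines to lines is projective. We include the calculation. Regard $u,w$ as branches of algebraic functions of two independent variables $(y,z)$, and denote partial derivatives by subscripts $1,2$. Since $u,w$ are algebraically independent, $J=\det(\mathbf f,\mathbf f_1,\mathbf f_2)\ne0$.

Write $D^2\mathbf f=q_1\mathbf f_1+q_2\mathbf f_2$, with $q_1,q_2$ quadratic in $(d_1,d_2)$. By (8), $d_1q_2=d_2q_1$, so $q_i=2d_i(b_1d_1+b_2d_2)$ for some functions $b_1,b_2$. Consequently,
$$\mathbf f_{ij}=b_i\mathbf f_j+b_j\mathbf f_i,\qquad J_i=3b_iJ.$$
Then $\mathbf g=J^{-1/3}\mathbf f$ satisfies $\mathbf g_{ij}=c_{ij}\mathbf g$ for some functions $c_{ij}$. Equality of mixed derivatives makes $c_{i1}\mathbf g_2-c_{i2}\mathbf g_1$ a multiple of $\mathbf g$. The vectors $\mathbf g,\mathbf g_1,\mathbf g_2$ are independent, so every $c_{ij}$ vanishes.

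The components of $\mathbf g$ are therefore independent affine functions $\ell_0,\ell_1,\ell_2$, and
$$u=\ell_1/\ell_0,\qquad e^u=\ell_2/\ell_0\tag{9}$$
in $F$. The three functions have no common zero, so $\ell_0\ne0$ at $t_0$. This proves Step 2.

### Step 3: Type (E)

From now on, assume either that the germ is not on an exponential curve, or that $T$ has been replaced by an infinite subset admitting $W$-free closed forms. We derive a contradiction. By Steps 1 and 2, the first step of (5) has type (E) for all but finitely many $\tau\in T$. For these values, $V\cap k_\tau\ne0$.

Put $V_0=V\cap F$. By minimality of $H$, the tight field $H_{m-1}^\tau$ does not contain $F$. Hence $H_{m-1}^\tau\cap F=k_\tau$. Since $V(H_{m-1}^\tau)$ is a hyperplane of $V$, the subspace $V\cap k_\tau$ has codimension at most one in $V_0$. These subspaces are nonzero and intersect pairwise in zero. Thus $\dim V_0=2$, and they are distinct lines.

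Generators of any three of these lines satisfy a relation with nonzero coefficients. By (6), each generator is affine in the corresponding $x_\tau$. Take two generators as new affine coordinates, again called $y,z$. After discarding at most one parameter and relabeling the rest, we have infinitely many $\tau\in T$ such that
$$\tau\in\mathbb Q,\qquad V\cap k_\tau=\mathbb Qx_\tau,\qquad H_1^\tau=\langle x_\tau,e^{x_\tau}\rangle.\tag{10}$$
Put $A=e^y$ and $B=e^z$. Both belong to $H$.

### Step 4: The Elements $A$ and $B$ Are Algebraically Dependent

Suppose otherwise. Since $m\ge2$, each chain (5) has a second step, defined by some $u=u(\xi_\tau)$. Keep infinitely many $\tau$ in (10) for which it has the same type, and form $Z$. Put
$$\eta_\tau=dA/A+\tau\,dB/B.$$
At a sample point, $\eta_\tau$ is the logarithmic differential of $e^{x_\tau}$, and $dx_\tau\wedge\eta_\tau\ne0$ by Lemma 1.

*Claim. If a rational family $f$ takes values in $H_1^\tau$ at the sample points, then those values lie in $k_\tau$.*

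Indeed, $df\wedge dx_\tau\wedge\eta_\tau=0$ holds at the sample points and hence on $Z$. Consider a point of $Z$ with $\tau\notin\mathbb Q$ and $df\wedge dx_\tau\ne0$. There $\eta_\tau$ is a combination of $df$ and $dx_\tau$. Lemma 2 gives $A,B\in\langle f,x_\tau\rangle$, and comparison of transcendence degrees gives $x_\tau\in\langle A,B\rangle$.

This can happen for at most one $\tau$, because $\operatorname{td}\langle y,z,A,B\rangle\ge3$ by Lemma 1. Therefore $df\wedge dx_\tau=0$ outside countably many proper closed subsets of $Z$. It follows that this identity holds wherever $f$ is defined on $Z$, which proves the claim.

If the second steps have type (E), the claim gives $u\in V\cap k_\tau=\mathbb Qx_\tau$. This is impossible, because the steps are proper.

For type (L), put $\beta=e^u$, so that $d\beta/\beta=\omega(\xi)$. For type (W), write $u=\alpha+\beta e^u$ and $h=\beta e^u$. Then
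$$du\wedge dx_\tau\wedge\eta_\tau=h\,\omega(\xi)\wedge dx_\tau\wedge\eta_\tau\ne0.$$
So $h$ and $\alpha=u-h$ are values of rational families. The claim gives $\alpha\in k_\tau$, and we have $d\beta/\beta=dh/h-\omega(\xi)$.

In both cases $\beta\in H_1^\tau$, so
$$d\beta/\beta=g\,\eta_\tau+\tilde g\,dx_\tau,\qquad g,\tilde g\in H_1^\tau.$$
Taking the wedge product with $dx_\tau$ shows that $g$ is the value of a rational family. Hence $g\in k_\tau$. If $g\notin\mathbb Q$, Lemma 2 over $k_\tau$ gives $e^{x_\tau}\in k_\tau$, which is false. Thus $g\in\mathbb Q$, and $\beta_0=\beta e^{-gx_\tau}$ lies in $k_\tau$.

For type (L), the nonzero element $u-gx_\tau\in V$ has exponential $\beta_0\in k_\tau$. This contradicts Step 1. For type (W), which cannot occur in the $W$-free case, the nonzero element $\tilde u=u+gx_\tau\in V$ satisfies
$$\tilde u=(\alpha+gx_\tau)+\beta_0e^{\tilde u}.$$
Step 2 then puts the germ on an exponential curve, contrary to our assumption.

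### Step 5: A Monodromy Obstruction

Let $S$ be the compact Riemann surface with function field $\mathbb C(A,B)$. The divisors of $A$ and $B$ are linearly independent over $\mathbb Q$, because no nontrivial monomial in $A,B$ is constant.

Write a parameter from (10) as $\tau=b/a$ in lowest terms, and put $v=A^aB^b=e^{ax_\tau}$. Starting from $v$, a logarithm gives $x_\tau$, a tower gives $y,z$, and two exponentials give $A,B$. By Lemma 4(b), applied to a primitive element, the cover $v:S\to\mathbb P^1$ has solvable monodromy group $G$. Its degree is
$$\deg v=\tfrac12\|a\operatorname{div}A+b\operatorname{div}B\|_1,$$
which is unbounded over our parameters. We show that solvability bounds it.

Let $\nu$ be the number of points in the union of the supports of the two divisors, and put $N=2\operatorname{genus}(S)-2+\nu$. The form $dv/v$ has at most $\nu$ poles, all simple, and thus at most $N$ zeros counted with multiplicity. A ramification point of index $e\ge2$ over $\mathbb C^*$ is a zero of order $e-1$. Each local monodromy over $\mathbb C^*$ therefore moves at most $2N$ sheets.

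Let $G_1$ be the normal subgroup generated by all conjugates of these local monodromies. Suppose that it has $k$ orbits, each of size $n$. The orbits define an intermediate cover of degree $k$ that is unramified over $\mathbb C^*$. Hence $v$ is a $k$th power on $S$, and $k$ divides $a\operatorname{div}A+b\operatorname{div}B$. Fix a nonzero $2\times2$ minor $\delta$ of the two divisor vectors. Then $k$ divides $a\delta$ and $b\delta$, so $k\le|\delta|$.

If $n>1$, choose a system of maximal proper blocks for $G_1$ on one orbit. The action on the blocks is primitive and solvable, and is therefore an affine action on a finite vector space. A nonidentity affine map fixes at most half of the points. Some generator of $G_1$ acts nontrivially on the blocks, so it moves at least $n/2$ sheets. Thus $n\le4N$.

We obtain $\deg v=kn\le|\delta|\max\{1,4N\}$, a contradiction. This proves both assertions about complex germs.

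### Step 6: Real Arcs

Let $y,z$ be real analytic on an interval $I$. If a nonzero polynomial of degree at most four vanishes on the germ, its real and imaginary parts vanish along all of $I$. One of them is nonzero.

Suppose instead that (9) holds. Then $y,z$ are algebraically independent, $u(t_0)=0$, and $V(F)=\mathbb Qu$. Conjugating coefficients gives
$$\bar u=\bar\ell_1/\bar\ell_0,\qquad e^{\bar u}=\bar\ell_2/\bar\ell_0.$$
Hence $\bar u=qu$ for a nonzero rational $q$. Compare divisors of these rational functions on $\mathbb P^2$. The identity $\bar u=qu$ shows that $\bar\ell_0$ is proportional to $\ell_0$. The identity $e^{\bar u}=(e^u)^q$ then gives $q=1$, by comparing orders along $\ell_0=0$.

So $u$ is real on the real germ. Rescale the three affine functions to make $\ell_0$ real. Then $\ell_1,\ell_2$ take real values on an arc not contained in a line, so their coefficients are real.

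The identity $\ell_2/\ell_0=\exp(\ell_1/\ell_0)$ continues to a complex neighborhood of $I$, away from the zeros of $\ell_0$. At such a zero, $\ell_1/\ell_0$ cannot have a pole, since its exponential is meromorphic. All three $\ell_i$ would therefore vanish there, which is impossible. The whole arc lies on the real exponential curve. ∎

## Appendix C: Proof of Theorem 1

The implication (ii)⇒(i) is immediate.

*(i)⇒(iii).* Given $\tau$, choose a term $s\le\tau$ of the sequence. By (1), $\Gamma_\tau\subseteq\Gamma_s$. The finitely many exceptional points $x_j$ of $P_s$ contribute subsets of the lines $y+sz=x_j$. Each remaining open interval $I$ contributes the analytic arc
$$y(t)=P_s(t),\qquad z(t)=\frac{t-y(t)}s,\qquad t\in I.$$
For $\tau_n<s$, the function
$$x_{\tau_n}(t)=(1-\tau_n/s)\,y(t)+(\tau_n/s)\,t$$
has positive derivative, and (1) gives $P_{\tau_n}(x_{\tau_n}(t))=y(t)$.

Only countably many $t\in I$ are sent by some $x_{\tau_n}$ to an exceptional point of $P_{\tau_n}$. Choose $t_0$ outside this set. At $t_0$, both $y$ and $z=(x_{\tau_n}-y)/\tau_n$ have closed form over $x_{\tau_n}$ for every $\tau_n<s$. Theorem 2 puts the whole arc on a real admissible curve, which is algebraic in the $W$-free case.

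*(iii)⇒(ii).* Fix $\tau$ and use coordinates $(x,y)=(y+\tau z,y)$. The graph of $P_\tau$ lies in a finite union of admissible curves. This union has empty interior and is definable in the real exponential field, which is o-minimal and has analytic cell decomposition [27], [28]. Thus, after removal of finitely many values of $x$, the union consists over each remaining interval of finitely many analytic graphs $f_1<\dots<f_k$. Each graph lies on one of the curves.

Locally the ranges of the $f_i$ are disjoint. Since $P_\tau$ is nondecreasing, the index of the graph it selects is nondecreasing on the interval. Apart from finitely many further points, $P_\tau$ is therefore single-valued and locally equal to one $f_i$.

On a curve of degree at most four, $f_i$ is expressible by radicals away from finitely many branch points. On an exponential curve, (2) and (3) give a closed form away from finitely many points. If $c_1$ or $c_2$ vanishes identically in $x$, then $u$ is instead a logarithm of a rational function or a rational function. They cannot both vanish identically, since $a_0$ and $a_1+\tau a_2$ are linearly independent. ∎

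## Appendix D: Proof of Theorem 3

By Appendix C, for large $x$ the points $(y,z)=(P_\tau(x),\Delta(x)/\tau)$ form an analytic arc of one admissible curve. Along this arc, $y=x+o(1)$ and $z\to0$. Suppose that $z$ is not identically zero.

If the curve is algebraic, the branch at infinity has a primitive Puiseux parametrization $y=s^{-b}$, $z=cs^a+\cdots$, with $c\ne0$ and positive integers $a,b$. In homogeneous coordinates,
$$[1:y:z]=[s^b:1:cs^{a+b}+\cdots].$$
The branch meets the line $z=0$ with multiplicity $a+b$. Bézout's theorem, applied to its irreducible component, gives $a+b\le4$. Thus $z\asymp x^{-a/b}$ with $a/b\in\{1/3,1/2,1,2,3\}$.

If the curve is exponential, use (2). The parameter $u$ is continuous and injective in $x$, so it has a limit $u_*\in[-\infty,\infty]$. We have $a_0/a_1\to0$ and $a_2/a_0\to0$. At any $u_*$, nonzero elements of $\operatorname{span}\{1,u,e^u\}$ have exactly three possible orders of magnitude. For finite $u_*$, this holds because the Wronskian does not vanish. Hence the orders are forced:

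| $u_*$ | $a_1$ | $a_0$ | $a_2$ | Result |
|---|---|---|---|---|
| finite | $1$ | $u-u_*$ | $(u-u_*)^2$ | $z\asymp1/x$ |
| $+\infty$ | $e^u$ | $u$ | $1$ | $z\asymp1/\ln x$ |
| $-\infty$ | $u$ | $1$ | $e^u$ | $z\asymp e^{-cx}$ |

The last row uses $y=-u/c+O(1)$ for some $c>0$.

The five powers are attained, in the listed order, by
$$|y|^{2/3},\quad |y|^{1/2},\quad \ln(1+|y|),\quad \frac{|y|}{1+|y|},\quad 1-(1+|y|)^{-2}.$$
The exponential law is attained by $1-e^{-c|y|}$. For the logarithmic law, take the even function with $\varphi(0)=0$ and
$$\varphi'\!\left(\frac{e^u-1}{1+u}\right)=\frac1{1+u},\qquad u>0.$$
The argument of $\varphi'$ increases from zero to infinity, and the graph has the form (2). In every example, $\Gamma_\tau$ is covered by the line $y=0$, one admissible curve, and its reflection through the origin. For large $x$ the bias is $\tau\varphi'(P_\tau(x))$, which has the stated order. ∎

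## Appendix E: Proof of Theorem 4

*(a)* For $\varphi=|y|^p$, rescaling gives $P_\tau(x)=sP_1(x/s)$ with $s=\tau^{1/(2-p)}$. A closed form at one step size thus gives one at all step sizes. The bias has order $x^{p-1}$, so Theorem 3 forces $p\in\{1/2,2/3\}$. These two values satisfy Theorem 1(iii).

*(b)* At $\tau=\lambda$, the formula is explicit by (4). Suppose that $P_\tau$ has a closed form for some $\tau\ne\lambda$. Since $\varphi$ is 1-Lipschitz, every minimizer is at least $x-\tau$. For large $x$ it therefore satisfies $x=y+\tau\varphi'(y)$. Also, $x_\tau(t)$ is strictly increasing for large $t$. It follows that, at every sufficiently large $t_0$, the germs $y$, $z$ and $t=y+\lambda z$ have closed form over $x_\tau$.

If $\varphi$ itself has a closed form, the same conclusion holds with $\tau=0$, because the fields of a tower are stable under differentiation. We exclude this conclusion for every $\tau\ge0$ with $\tau\ne\lambda$.

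For HOP, $x_\tau=t+ct^{p-1}$ with $c\ne0$. Fix a large $t_0$. Rescaling the closed form at $st_0$ shows that $t$ has closed form at $t_0$ over $t+cs^{p-2}t^{p-1}$ for every $s\ge1$. By Theorem 2, the arc $(t,t^{p-1})$, $t>0$, lies on a real admissible curve. Then $|y|^p$ satisfies Theorem 1(iii), and part (a) gives $p\in\{1/2,2/3\}$.

For HOW, put $u=(t_0^2-t^2)/\sigma^2$ and $w=e^u$. Then $x_\tau=t(1+cw)$ with $c\ne0$. The field $\langle y,z\rangle=\langle t,w\rangle$ has transcendence degree two and is tight, with $V=\mathbb Qu$. By Lemma 6, the elements $1,u,w^q$ are linearly dependent over $k_\tau=\langle x_\tau\rangle$ for some nonzero $q\in\mathbb Q$.

Treating $t,w$ as independent variables, consider the derivation $D=(1+cw)\partial_w-ct\,\partial_t$. It kills $k_\tau$, whereas
$$Du=2ct^2/\sigma^2\ne0,\qquad Dw^q=qw^{q-1}(1+cw)\ne0.$$
Applying $D$ to the linear relation shows that
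$$\frac{Du}{Dw^q}=\frac{2c\,x_\tau^2}{q\sigma^2}\cdot\frac{w^{1-q}}{(1+cw)^3}\in k_\tau.$$
The last factor is a nonconstant algebraic function of $w$. Thus $w\in k_\tau$, and then $t\in k_\tau$. This contradicts $\operatorname{td}k_\tau=1$.

*(c)* In the linear coordinates $t=y+\lambda z$ and $r=\lambda z$, the three curves are
$$r(\gamma^2+t^2)=(\gamma^2+\lambda^2)t,\qquad r^2t=\lambda^3,\qquad r^3t=\lambda^4.$$
Their degrees are at most four, so Theorem 1 gives $W$-free closed forms for all $P_\tau$. Substituting $r=t-y$ also expresses $t$ by radicals in $y$. The identity $\lambda\varphi(y)=\psi(t)-(t-y)^2/2$ for $y>0$, together with evenness, gives a $W$-free closed form for $\varphi$. ∎
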